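\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\lVert#1\rVert_{\mathrm{av}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\Rad}{\mathfrak{R}_n(\mathcal{F})}

\title{Dimension Free Generalization from Symmetry\\ in Deep Metric Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kozdoba and Mannor showed that a one layer metric generalizes independently of its width when each neuron has bounded norm. Both of their proofs use the fact that the distance is an average over the neurons. We show that it is enough for the neurons to be interchangeable. Consider a network of any depth whose activations are arbitrary permutation equivariant Lipschitz maps, and whose outputs are compared by an arbitrary permutation invariant Lipschitz function. We prove that its Rademacher complexity is of order at most $(\log n/n)^{1/4}$, with polynomial dependence on the depth and none on the widths. The exponent $1/4$ is optimal. For such activations, the best previous dimension free bound required exponentially many samples. When the activations are coordinatewise and the comparison is a convex symmetric function of the difference, the rate improves to $n^{-1/2}$ up to logarithms, and we determine the rate for every symmetric norm. If the symmetry is weakened to a transitive group, or the neuron norms are bounded only in mean square, the sample complexity is again exponential.
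\end{abstract}

\section{Introduction}
\label{sec:intro}

In metric learning one receives pairs $(x_i,x_i')$, $i\le n$, each marked as similar or dissimilar, and looks for a distance that agrees with the marks. The usual model embeds the features by a map $f:\RR^d\to\RR^k$ and compares the images. Kozdoba and Mannor \cite{KM} studied the one layer model
\begin{equation}
\label{eq:km}
\rho(x,x')=\frac1k\sum_{j=1}^k\big(\phi(\inner{A_{\cdot j}}{x})-\phi(\inner{A_{\cdot j}}{x'})\big)^2
\end{equation}
in what they called the \emph{bounded amplification} regime. Here the only constraint is on the largest column norm $\norm{A}_{2,\infty}$, so all $k$ neurons may be active at once. They proved that the Rademacher complexity is nevertheless of order $n^{-1/2}$, up to logarithms, however large $k$ is. They then asked in which other situations this non sparse regime arises, and which bounds hold there.

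Their two proofs, one by additivity and one by sampling neurons, both rest on the fact that \eqref{eq:km} is an average in which each neuron contributes its own term. This structure is lost as soon as the neurons interact. Normalizing a layer, projecting it onto a simplex and replacing its values by soft ranks are all interactions of this kind. General Lipschitz interactions are known to be very costly: with Frobenius bounded weights, the dimension free sample complexity for accuracy $\varepsilon$ is $\exp(\tilde\Theta(\varepsilon^{-2}))$ \cite{MS}.

The operations just listed have one thing in common with an average: they do not depend on how the neurons are numbered. We show that this property alone gives polynomial, dimension free sample complexity, and we find the exponent.

\subsection{Symmetry Based Bounds}

For $z\in\RR^k$ write $\av{z}=\norm{z}_2/\sqrt k$, which is the normalization used in \eqref{eq:km}. A \emph{symmetric layer} is a $1$-Lipschitz map $\Phi:\RR^k\to\RR^k$ such that $\Phi(0)=0$ and
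\[
\Phi(\pi z)=\pi\Phi(z)\quad\text{for every permutation $\pi$ of the coordinates.}
\]
Examples are the ReLU, centering, the normalization $z/\sqrt{1+\av{z}^2}$, the projection onto any permutation invariant closed convex set containing $0$, and all their compositions. A \emph{symmetric comparison} is a function $D:\RR^k\times\RR^k\to\RR$ that is $1$-Lipschitz for $\av{\cdot}$ in each argument and satisfies $D(\pi z,\pi z')=D(z,z')$. Every permutation invariant metric bounded by $\av{z-z'}$ is an example.

Fix symmetric layers $\Phi_1,\dots,\Phi_L$ of widths $k_1,\dots,k_L=k$, and a symmetric comparison $D$. The embedding is $f(x)=h^L$, where
\begin{equation}
\label{eq:net}
z^1=A_1^\top x,\qquad h^t=\Phi_t(z^t),\qquad z^{t+1}=k_t^{-1/2}A_{t+1}^\top h^t .
\end{equation}
The matrices are learned, subject only to $\norm{A_t}_{2,\infty}\le a_t$. The inputs satisfy $\norm{x}_2\le b$, and we set $B=b\,a_1\cdots a_L$. Let $\mc F$ be the resulting family of functions $D(f(x),f(x'))$. Our main result, Theorem \ref{thm:main}, is
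\begin{equation}
\label{eq:main}
\Rad\le CB\left(\frac{L^7+L^2\log n}{n}\right)^{1/4},
\end{equation}
where $C$ is an absolute constant. Neither $d$ nor any width appears, even inside a logarithm.

The sampling proof in \cite{KM} also gave the rate $n^{-1/4}$, which for the model \eqref{eq:km} is not the true rate. In our setting it is. Theorem \ref{thm:lower} gives a lower bound of order $n^{-1/4}$ for a linear embedding with a symmetric metric, and a lower bound $n^{-1/4-o(1)}$ for one symmetric layer with the Euclidean metric. So a single symmetric interaction can raise the sample complexity from $\varepsilon^{-2}$ to about $\varepsilon^{-4}$, and further layers do not raise the exponent.

\subsection{Convexity Based Bounds}

The faster rate returns under convexity. Suppose that the layers act coordinatewise and that the symmetric comparison is $\Psi(z-z')$ with $\Psi$ convex. Then $\Rad\le BL/\sqrt n$ up to powers of $\log n$.

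The same argument treats every norm $\nu$ that is invariant under permutations and sign changes, whether or not it is dominated by the Euclidean norm. Theorem \ref{thm:convex} shows that, at fixed depth and up to powers of $\log n$, the worst case complexity of the distance $\nu(f(x)-f(x'))$ is
\begin{equation}
\label{eq:formula}
B\cdot\max_{j\le k}\ \nu(e_1+\dots+e_j)\,\min\Big\{1,\sqrt{k/(jn)}\Big\}.
\end{equation}
For the normalized $\ell_p$ norm and $k\ge n$, this is of order $Bn^{-1/\max\{p,2\}}$.

\subsection{Methods}

The proof of \eqref{eq:main} has two parts. First, we count the ways in which a layer can behave on the sample, when the order of the neurons is forgotten \emph{separately at each sample point}. What remains at a point is the histogram of the neuron values. The squared transport distance between two histograms is controlled by the difference of the averages of one fixed smooth feature map. These are averages over neurons, so their Gaussian width is at most that of the features of a single neuron. This gives $\exp(O(\varepsilon^{-4}))$ possibilities at accuracy $\varepsilon$, for every $k$.

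Second, once the histogram at a point is known, a symmetric layer acts at that point as an ordinary coordinatewise activation. All neurons of a layer share the histogram, so we pay for it once. The neurons of the next layer then belong to a coordinatewise network, and the count can be repeated with the same exponent.

For \eqref{eq:formula} we refine the sampling argument of \cite{KM}. We keep many neurons at coarse precision and a few at fine precision, and we always round their values downwards. This preserves all sums of largest coordinates, and those sums control every convex symmetric function.

\subsection{Contributions}

(\textbf{i}) We prove a polynomial, dimension free bound for deep networks with arbitrary symmetric Lipschitz activations and comparisons. (\textbf{ii}) We show that its exponent is optimal, for uniform convergence and for any learning rule. (\textbf{iii}) We determine the rate, up to logarithms, for every symmetric norm on the embedding space. (\textbf{iv}) We show that transitive symmetry cannot replace full symmetry, and that a Frobenius bound cannot replace bounded amplification.

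Sections \ref{sec:background}--\ref{sec:notation} give background, related work and notation. Section \ref{sec:results} states the upper bounds and proves the main lemmas, and Section \ref{sec:examples} presents the lower bounds. The remaining proofs are in the Supplementary Material.

\section{Metric Learning Background}
\label{sec:background}

We use the setting of \cite{VB,KM}. The labeled pairs $((x_i,x_i'),y_i)$ are independent and identically distributed, and the two points of a pair may be dependent. The loss of an embedding on a pair is $\ell(D(f(x),f(x')),y)$, where $\ell$ takes values in $[0,1]$ and is $\lambda$-Lipschitz in its first argument. For instance, the margin loss with thresholds $\tau_0<\tau_1$ charges $\min\{1,(D-\tau_0)_+\}$ to a similar pair and $\min\{1,(\tau_1-D)_+\}$ to a dissimilar one.

Let $R_f$ be the expected loss and $\hat R_f$ its sample average. By \cite[Theorem 3.3 and Lemma 5.7]{MRT}, with probability at least $1-\delta$,
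\[
\sup_f\,(R_f-\hat R_f)\le 2\lambda\,\Rad+3\sqrt{\log(2/\delta)/(2n)} .
\]
It therefore suffices to bound $\Rad$. Our upper bounds hold for every sample.

\section{Literature}
\label{sec:literature}

Uniform bounds for linear metrics appear in \cite{VB,CGY}, and bounded amplification was introduced in \cite{KM}. The sampling argument there goes back to the analysis of voting classifiers in \cite{SFBL}.

For \emph{coordinatewise} activations there are many width free bounds \cite{GRS,VSS,MS,Recent}. In \eqref{eq:net} the incoming weights of a neuron above the first layer have $\ell_1$ norm at most $a_t$. So for such activations a single output neuron is covered by the layer peeling method of \cite{BM,GRS}, a version of which we use.

For \emph{general} Lipschitz functions of $k$ neurons, the vector contraction inequalities of Maurer \cite{Maurer} and of Foster and Rakhlin \cite{FR} give $\sqrt{k/n}$ in our normalization. The bounds of Lei et al.\ \cite{Lei} are logarithmic in $k$, but only for functions that are Lipschitz for $\norm{z}_\infty/\sqrt k$. This excludes even the Euclidean distance.

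The closest works are those of Daniely and Granot \cite{DG} and of Magen and Shamir \cite{MS}. The first separates coordinatewise from general Lipschitz activations. The second proves that, for a general Lipschitz function of a Frobenius bounded linear map, the dimension free sample complexity is $\exp(\tilde\Theta(\varepsilon^{-2}))$, and extends the upper bound to deep networks. To our knowledge, that exponential bound was the best dimension free guarantee available for arbitrary symmetric layers. Note that our symmetry concerns the neurons. The functions in $\mc F$ need have no invariance in their inputs.

Several ingredients come from elsewhere. Transport distances were compared with smooth test functions by Rio \cite{Rio} and by Bo{\l}botowski and Bouchitt\'e \cite{BB}, and with kernel norms by Vayer and Gribonval \cite{VG}. Lemma \ref{lem:transport} is an inequality of this kind, proved with the regularization of Lasry and Lions \cite{LL}. Sampling at several precisions is the idea of multilevel Monte Carlo \cite{Giles}. One of our lower bounds uses the fingerprinting of integer inner products from \cite{CLV}.

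\section{Notation}
\label{sec:notation}

The letters $C,c$ denote positive absolute constants that may change between occurrences, and $n\ge3$. For a vector or a matrix, $\av{\cdot}$ is the root mean square of the entries. We identify $\mc F$ with its restriction to the sample, a subset of $\RR^n$, and set
\[
\Rad=\frac1n\EE\sup_{v\in\mc F}\sum_{i=1}^n\sigma_iv_i ,
\]
where the $\sigma_i$ are independent uniform signs.

The Gaussian width of a bounded set $T$ in Euclidean space is $w(T)=\EE\sup_{v\in T}\inner{g}{v}$, with $g$ standard Gaussian. It does not change on passing to the convex hull. We use the following standard facts; see \cite[Chapters 7 and 8]{Ver}.

\begin{itemize}
\item[(F1)] \emph{Sudakov--Fernique.} If $F$ is $\lambda$-Lipschitz, then $w(F(T))\le\lambda w(T)$.
\item[(F2)] \emph{Sudakov minoration.} $T$ is covered by at most $\exp(Cw(T)^2/r^2)$ Euclidean balls of radius $r$.
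\item[(F3)] $w(T\cup-T)\le w(T)+r$, where $r=\sup_{v\in T}\norm{v}_2$. Indeed, $M(g)=\sup_{v\in T}\inner gv$ has variance at most $r^2$ by the Gaussian Poincar\'e inequality, and $w(T\cup-T)=w(T)+\frac12\EE|M(g)-M(-g)|$.
\item[(F4)] \emph{Chaining.} Suppose that for each $J=0,\dots,J^*$ the set $\mc F$ is a union of at most $e^{E_J}$ sets of $\av{\cdot}$-diameter at most $d_J$, where $0=E_0\le E_1\le\cdots$ and $d_0\ge d_1\ge\cdots$. Then
$\Rad\le d_{J^*}+Cn^{-1/2}\sum_{J=1}^{J^*}d_{J-1}\sqrt{E_J}$.
\end{itemize}

For two $k$-tuples $u,u'$ of points of $\RR^m$, the transport distance is
\[
W(u,u')=\min_\pi\Big(\frac1k\sum_{j=1}^k\norm{u_j-u'_{\pi(j)}}_2^2\Big)^{1/2}.
\]
This is a pseudometric. We regard $z\in\RR^k$ as a tuple with $m=1$, and a pair $(z,z')$ as the tuple $((z_j,z_j'))_{j\le k}$ with $m=2$. A symmetric comparison is then $\sqrt2$-Lipschitz for $W$.

For $\mc H\subset(\RR^m)^N$, we view $U\in\mc H^k$ as an $N\times k$ array with columns in $\mc H$, and write $U_i$ for its $i$-th row. Columns are neurons and rows are sample points.

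In the proofs of the upper bounds we assume $b=a_1=\dots=a_L=1$. To reduce to this case, put $B_t=b\,a_1\cdots a_t$, and replace $\Phi_t(z)$ by $\Phi_t(B_tz)/B_t$ and $D(z,z')$ by $D(Bz,Bz')/B$. By induction, $\av{h^t}\le1$ and all coordinates of $z^t$ then lie in $[-1,1]$.

\section{Results}
\label{sec:results}

Section \ref{sec:sym} states the main theorem and proves the three lemmas behind it. Section \ref{sec:cvx} treats convex comparisons and symmetric norms.

\subsection{Symmetric Case}
\label{sec:sym}

\begin{thm}
\label{thm:main}
For any symmetric layers $\Phi_1,\dots,\Phi_L$, any symmetric comparison $D$, and any $n$ pairs of inputs of norm at most $b$,
\[
\Rad\le CB\left(\frac{L^7+L^2\log n}{n}\right)^{1/4}.
\]
If $D(z,z')$ depends only on $z-z'$, then $\Rad\le CBL^{7/4}n^{-1/4}$.
\end{thm}

The first lemma replaces a symmetric layer by a coordinatewise one, near any given histogram.

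\begin{lem}
\label{lem:freeze}
Let $\Phi$ be a symmetric layer and $u\in[-1,1]^k$. There is a $1$-Lipschitz function $\varphi_u:\RR\to\RR$, bounded by $3$ on $[-1,1]$, which when applied coordinatewise satisfies
\[
\av{\Phi(z)-\varphi_u(z)}\le2W(z,u)\qquad\text{for all }z\in\RR^k .
\]
\end{lem}

\begin{proof}
If $\pi$ exchanges the coordinates $j$ and $j'$, then
\[
\sqrt2\,|\Phi(u)_j-\Phi(u)_{j'}|=\norm{\Phi(u)-\Phi(\pi u)}_2\le\norm{u-\pi u}_2=\sqrt2\,|u_j-u_{j'}| .
\]
So $u_j\mapsto\Phi(u)_j$ is well defined and $1$-Lipschitz. Let $\varphi_u$ be a $1$-Lipschitz extension to $\RR$. The maps $\Phi$ and $\varphi_u$ agree at every permutation of $u$, and both are $1$-Lipschitz on $\RR^k$. This gives the inequality. Taking $z=0$ gives $|\varphi_u(0)|\le2$.
\end{proof}

The second lemma controls the transport distance by an average over neurons. For a map $\theta$ on $\RR^m$, write $\bar\theta(u)=\frac1k\sum_j\theta(u_j)$.

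\begin{lem}
\label{lem:transport}
Let $m\in\{1,2\}$ and $R\ge2$, and define
\[
\theta(x)=\big(\norm{\xi}_2^{-2}e^{\mathrm i\inner{\xi}{x}}\big)_{\xi\in\ZZ^m,\ 0<\norm{\xi}_2\le R}.
\]
This map is $C$-Lipschitz if $m=1$, and $C\sqrt{\log R}$-Lipschitz if $m=2$. For all $k$ and all $k$-tuples $u,u'$ in $[-1,1]^m$,
\[
W(u,u')^2\le C\norm{\bar\theta(u)-\bar\theta(u')}_2+C/R .
\]
\end{lem}

\begin{proof}
The squared Lipschitz constant is at most $\sum_{0<\norm{\xi}_2\le R}\norm{\xi}_2^{-2}$, which gives the first claim.

By linear programming duality for the assignment problem, there are numbers $\alpha_j,\beta_j$ with
\[
\alpha_j-\beta_{j'}\le\tfrac12\norm{u_j-u'_{j'}}_2^2\ \text{ for all }j,j',\qquad
\frac1k\sum_j(\alpha_j-\beta_j)=\tfrac12W(u,u')^2 .
\]
Adding a constant, assume that $\min_j\beta_j=0$. Define
\[
F(y)=\min_j\big[\beta_j+\tfrac12\norm{y-u_j'}_2^2\big],\qquad
g(x)=\sup_{y\in\RR^m}\big[F(y)-\norm{x-y}_2^2\big].
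\]
Then $g\ge F\ge0$, and in particular $g(u_j)\ge\alpha_j$. Keeping only the $j$-th term of the minimum and maximizing over $y$ gives $g(x)\le\beta_j+\norm{x-u_j'}_2^2$. Hence $g(u_j')\le\beta_j$, and $0\le g\le C$ on $[-3,3]^m$. We obtain
\begin{equation}
\label{eq:dual}
\tfrac12W(u,u')^2\le\bar g(u)-\bar g(u').
\end{equation}

Next we show that $g$ has bounded second derivatives. The function $g(x)+\norm{x}_2^2$ is a supremum of affine functions, so it is convex. Also,
\[
g(x)-\norm{x}_2^2=\sup_y\Big[\big(F(y)-\tfrac12\norm{y}_2^2\big)-\tfrac12\norm{y-2x}_2^2\Big].
\]
Here $F(y)-\frac12\norm y_2^2$ is a minimum of affine functions. The bracket is thus jointly concave in $(x,y)$, and its supremum over $y$ is concave in $x$. So the distributional Hessian of $g$ lies between $-2I$ and $2I$. Together with the bound on $g$, this also bounds its gradient on $[-2,2]^m$.

Multiply $g$ by a fixed smooth cutoff that equals $1$ on $[-1,1]^m$ and vanishes outside $[-2,2]^m$, and extend the product $2\pi$-periodically. The resulting function has second derivatives bounded by $C$. By Parseval's identity, its Fourier coefficients satisfy $\sum_\xi\norm{\xi}_2^4|c_\xi|^2\le C$. The Cauchy--Schwarz inequality gives
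\[
\sum_{\norm{\xi}_2>R}|c_\xi|\le C\Big(\sum_{\norm{\xi}_2>R}\norm{\xi}_2^{-4}\Big)^{1/2}\le C/R .
\]
Insert the Fourier series into \eqref{eq:dual}. The constant term cancels, and the frequencies above $R$ contribute at most $C/R$. By Cauchy--Schwarz again, the others contribute at most $C\norm{\bar\theta(u)-\bar\theta(u')}_2$.
\end{proof}

We can now count the behaviors of a layer. In the next lemma each row is matched by its own permutation.

\begin{lem}
\label{lem:cover}
Let $m\in\{1,2\}$, $\mc H\subset([-1,1]^m)^N$ and $0<\varepsilon\le\frac12$. Put $\Lambda_1=1$ and $\Lambda_2=\log(1/\varepsilon)$. For every $k$, the set $\mc H^k$ has a partition into at most
\[
\exp\Big(\frac{C\Lambda_m\,w(\mc H)^2}{N\varepsilon^4}\Big)
\]
cells, such that $\frac1N\sum_{i=1}^NW(U_i,U_i')^2\le\varepsilon^2$ whenever $U$ and $U'$ lie in the same cell.
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:transport} with $R$ a large constant multiple of $\varepsilon^{-2}$, so that the term $C/R$ is at most $\varepsilon^2/2$. The set
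\[
T=\big\{(\bar\theta(U_i))_{i\le N}:U\in\mc H^k\big\}
\]
lies in the convex hull of $\{(\theta(h_i))_{i\le N}:h\in\mc H\}$. By (F1), $w(T)\le C\sqrt{\Lambda_m}\,w(\mc H)$. By (F2), $T$ is covered by the stated number of balls of radius $c\varepsilon^2\sqrt N$. Assign each $U$ to one ball that contains its image. If $U$ and $U'$ are assigned to the same ball, then
\[
\frac1N\sum_iW(U_i,U_i')^2\le\frac{\varepsilon^2}2+C\Big(\frac1N\sum_i\norm{\bar\theta(U_i)-\bar\theta(U_i')}_2^2\Big)^{1/2}\le\varepsilon^2,
\]
provided that $c$ is small enough.
\end{proof}

To prove Theorem \ref{thm:main}, we apply Lemma \ref{lem:cover} to the first layer. Within each cell, Lemma \ref{lem:freeze} replaces that layer by coordinatewise activations, one for each sample point. We then repeat this with the next layer. The logarithms of the numbers of cells add over the layers, and so do the errors. The details are in Supplementary Material Section \ref{app:main}.

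\subsection{Convex Case}
\label{sec:cvx}

Let $\nu$ be a norm on $\RR^k$ that is invariant under permutations and sign changes. For $0<\eta\le1$, set
\[
\nu_j=\nu(e_1+\dots+e_j),\qquad\kappa(\eta)=\max_{j\le k}\ \nu_j\min\big\{1,\eta\sqrt{k/j}\big\}.
\]
For $\nu=\av{\cdot}$ we have $\kappa(\eta)=\eta$. In the following theorem, the Lipschitz condition on $D$ is taken with respect to $\nu$.

\begin{thm}
\label{thm:convex}
(a) Suppose that each $\Phi_t$ applies one scalar function $\phi_t$ to all coordinates. Let $D(z,z')=\Psi(z-z')$, where $\Psi$ is convex, permutation invariant and $1$-Lipschitz for $\nu$. Then
\[
\Rad\le CBL\,(\log n)^6\,\kappa(n^{-1/2}).
\]
(b) Let $\Psi=\nu$ and $L=1$, with the identity or the ReLU as activation. Then there is a sample in $\RR^n$ for which $\Rad\ge B\kappa(n^{-1/2})/4$.
\end{thm}

Consider a family of such norms, one for each $k$, normalized so that $\nu_k=1$. For the identity and the ReLU, the theorem identifies what governs the rate: how fast $\nu_j$ decays as the fraction $j/k$ tends to $0$.

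The main step is the following dimension reduction. For $z\in\RR^k$, let $S_j(z)$ be the sum of the $j$ largest coordinates, divided by $k$.

\begin{lem}
\label{lem:sketch}
Let $\eta=2^{-J}\ge1/(2\sqrt n)$, with $J\ge0$ an integer. Suppose that for each $1\le q\le J$ the set $\mc H\subset[-1,1]^n$ has a $2^{-q}$-cover in $\ell_\infty$ of size at most $\exp(K4^q)$. Then for every $k$, the set $\mc H^k$ has a partition into at most $\exp(2KJ/\eta^2)$ cells, such that any $U,U'$ in the same cell satisfy
\[
|S_j(U_i)-S_j(U_i')|\le C(\log n)^2\min\big\{j/k,\ \eta\sqrt{j/k}\big\}\qquad\text{for all }i\le n,\ j\le k .
\]
\end{lem}

A cell records $4^{J-q}$ sampled neurons at precision $2^{-q}$, for each $q$. Every level then has the same description length. Lemma \ref{lem:sketch} and Theorem \ref{thm:convex} are proved in Supplementary Material Section \ref{app:convex}.

\begin{rem}
The factor $k_t^{-1/2}$ in \eqref{eq:net} is the normalization of \eqref{eq:km}, applied to every layer. Some such factor is necessary: without it, a neuron in the second layer of a linear network with unit columns could compute $\sqrt{k_1}\inner ax$ for any unit vector $a$. Lipschitz constants other than $1$ multiply $B$. The squared distance $\av{f(x)-f(x')}^2$ is a $4B$-Lipschitz function of the distance, so it is also covered.
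\end{rem}

\section{Examples}
\label{sec:examples}

We give constructions showing that (\textbf{a}) the exponent in Theorem \ref{thm:main} cannot be improved, and (\textbf{b}) natural weakenings of its two hypotheses destroy every polynomial rate. Throughout, $L=1$ and $a_1=b=1$, and the dimensions $d$ and $k$ depend on $n$.

\subsection{The Exponent $1/4$}

\begin{thm}
\label{thm:lower}
(a) For the linear embedding $f(x)=A^\top x$, there are a permutation invariant metric $D(z,z')\le\av{z-z'}$ on $\RR^k$, with $k\le C\sqrt n$, and a sample for which $\Rad\ge cn^{-1/4}$. More precisely, $\mc F$ contains a cube $\{\tau_0,\tau_1\}^n$ with $\tau_1-\tau_0\ge cn^{-1/4}$.

(b) For the Euclidean metric $D(z,z')=\av{z-z'}$ and all large $n$, there are a symmetric layer and a sample for which
\[
\Rad\ge n^{-1/4}\exp\big(-C\sqrt{\log n\,\log\log n}\big).
\]
\end{thm}

In (a), the points $(z_j,z_j')$ lie near a planar grid, and their displacements spell a codeword that contains the label. In (b), the neurons vote, and a gap separates the values that count as different votes. Overturning a majority of size $\delta$ then requires a Euclidean displacement of order $\sqrt\delta$, and $n$ labels can be stored in majorities of size about $n^{-1/2}$. The proofs are in Supplementary Material Section \ref{app:lower}.

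\begin{rem}
Part (a) limits every learning rule. Take the uniform distribution on $2n$ pairs given by (a), label them at random, and use the margin loss with thresholds $\tau_0,\tau_1$. Some embedding has risk zero. After $n$ samples, at least half of the pairs are unseen. On an unseen pair, every prediction has expected loss at least $(\tau_1-\tau_0)/2$. So every rule has expected risk at least $cn^{-1/4}$ for some labeling.
\end{rem}

\subsection{Weakening the Hypotheses}

\begin{prop}
\label{prop:needed}
For the linear embedding and $D(z,z')=\Psi(z-z')$, one can have $\Rad\ge c/\sqrt{\log n}$ in each of the following settings.

(a) $\norm{A}_{2,\infty}\le1$, and $\Psi$ is a norm with $\frac12\av z\le\Psi(z)\le\av z$ that is invariant under a transitive group of permutations.

(b) $\Psi$ is $1$-Lipschitz for $\av{\cdot}$ and invariant under all permutations, but the constraint is only $\frac1k\sum_j\norm{A_{\cdot j}}_2^2\le1$.
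\end{prop}

Part (a) adapts the lower bounds of \cite{DG,MS}. By part (b), it matters in Theorem \ref{thm:main} that each neuron is bounded individually. See Supplementary Material Section \ref{app:needed}.

\section{Conclusion}

Under bounded amplification, dimension free generalization does not need an average over neurons or a coordinatewise activation. Symmetry among the neurons suffices, and the optimal exponent of the sample complexity is then $4$. With coordinatewise activations and a convex symmetric comparison of the difference, it is $2$.

We have not determined the best power of $L$ in Theorem \ref{thm:main}, or whether its logarithm is needed. It would also be interesting to know which groups between a transitive group and the full symmetric group give polynomial rates, and which symmetric layers retain the rate $n^{-1/2}$.

\begin{thebibliography}{99}
\small
\bibitem{AB} M. Anthony and P. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.
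\bibitem{BM} P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{JMLR}, 2002.
\bibitem{BB} K. Bo{\l}botowski and G. Bouchitt\'e. Sharp inequalities between Zolotarev and Wasserstein distances in $\mc P_2(\RR^d)$. Preprint, 2025.
\bibitem{CGY} Q. Cao, Z.-C. Guo and Y. Ying. Generalization bounds for metric and similarity learning. \emph{Machine Learning}, 2016.
\bibitem{CLV} A. Chattopadhyay, S. Lovett and M. Vinyals. Equality alone does not simulate randomness. \emph{CCC}, 2019.
\bibitem{DG} A. Daniely and E. Granot. On the sample complexity of two-layer networks: Lipschitz vs.\ element-wise Lipschitz activation. \emph{ALT}, 2024.
\bibitem{FR} D. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.
\bibitem{Giles} M. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 2008.
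\bibitem{GRS} N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. \emph{COLT}, 2018.
\bibitem{KM} M. Kozdoba and S. Mannor. Dimension free generalization bounds for non linear metric learning. arXiv:2102.03802, 2021.
\bibitem{LL} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 1986.
\bibitem{Lei} Y. Lei, \"U. Dogan, D.-X. Zhou and M. Kloft. Data-dependent generalization bounds for multi-class classification. \emph{IEEE Trans. Inf. Theory}, 2019.
\bibitem{MS} R. Magen and O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. arXiv:2305.16475, 2023.
\bibitem{Maurer} A. Maurer. A vector-contraction inequality for Rademacher complexities. \emph{ALT}, 2016.
\bibitem{MRT} M. Mohri, A. Rostamizadeh and A. Talwalkar. \emph{Foundations of Machine Learning}, 2nd ed. MIT Press, 2018.
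\bibitem{Rio} E. Rio. Upper bounds for minimal distances in the central limit theorem. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2009.
\bibitem{SFBL} R. Schapire, Y. Freund, P. Bartlett and W. S. Lee. Boosting the margin. \emph{Ann. Statist.}, 1998.
\bibitem{VSS} G. Vardi, O. Shamir and N. Srebro. The sample complexity of one-hidden-layer neural networks. arXiv:2202.06233, 2022.
\bibitem{VG} T. Vayer and R. Gribonval. Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. \emph{JMLR}, 2023.
\bibitem{VB} N. Verma and K. Branson. Sample complexity of learning Mahalanobis distance metrics. \emph{NeurIPS}, 2015.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Recent} A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.
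\end{thebibliography}

\appendix
\begin{center}{\Large\textbf{Supplementary Material}}\end{center}

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

Put $N=2n$, and list the sample points as $p_{2i-1}=x_i$ and $p_{2i}=x_i'$. Let $\mathrm{clip}$ denote entrywise truncation to $[-1,1]$.

We first consider networks whose activations are coordinatewise but may vary with the sample point. Let $\varphi_{t,i}$ be $1$-Lipschitz functions bounded by $3$ on $[-1,1]$. Define subsets of $\RR^N$ by
\begin{align*}
\mc P_1&=\{(\inner a{p_i})_{i\le N}:\norm a_2\le1\},\\
\mc Q_t&=\{(\varphi_{t,i}(v_i))_{i\le N}:v\in\mc P_t\},\\
\mc P_{t+1}&=\mathrm{clip}\big(\mathrm{conv}(\mc Q_t\cup-\mc Q_t)\big).
\end{align*}
Then $\mc P_t\subset[-1,1]^N$ and $\mc Q_t\subset[-3,3]^N$. The set $\mc P_t$ depends only on the functions $\varphi_{s,i}$ with $s<t$.

\begin{lem}
\label{lem:width}
We have $w(\mc Q_t)\le w(\mc P_t)\le3t\sqrt N$. The same holds for the restrictions of these sets to any $N'$ coordinates, with $N'$ in place of $N$.
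\end{lem}

\begin{proof}
First, $w(\mc P_1)=\EE\norm{\sum_ig_ip_i}_2\le\sqrt N$. By (F1), $w(\mc Q_t)\le w(\mc P_t)$. By (F1) and (F3), $w(\mc P_{t+1})\le w(\mc Q_t)+3\sqrt N$. Finally, each step of the construction commutes with restriction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $0<\varepsilon\le\frac12$ and put $\delta=\varepsilon/L$.

\emph{A tree of activations.} We construct a tree of depth $L$ that does not depend on the weights. A node at depth $t-1$ carries functions $\varphi_{s,i}$ for $s<t$ and $i\le N$, and so determines $\mc P_t$. Partition $\mc P_t^{k_t}$ by Lemma \ref{lem:cover}, with $m=1$ and accuracy $\delta$. For each cell, choose a member $U$ and create a child. The child inherits the functions of its parent and receives $\varphi_{t,i}=\varphi_{U_i}$, given by Lemma \ref{lem:freeze} for $\Phi_t$. Every $Z$ in that cell satisfies
\begin{equation}
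\label{eq:cell}
\frac1N\sum_{i=1}^N\av{\Phi_t(Z_i)-\varphi_{t,i}(Z_i)}^2\le4\delta^2 .
\end{equation}
By Lemma \ref{lem:width}, a node has at most $\exp(CL^2/\delta^4)$ children. The tree therefore has at most $\exp(CL^7/\varepsilon^4)$ leaves.

\emph{The path of a network.} Fix admissible weights. Let $Z^t$ and $H^t$ be the $N\times k_t$ matrices whose rows are the vectors $z^t$ and $h^t$ at the sample points. We define a path in the tree, together with approximations of these matrices. Start at the root with $\hat Z^1=Z^1$. Given $\hat Z^t\in\mc P_t^{k_t}$, move to the child whose cell contains $\hat Z^t$, and set
\[
\hat H^t_{ij}=\varphi_{t,i}(\hat Z^t_{ij}),\qquad
\hat Z^{t+1}=\mathrm{clip}\big(k_t^{-1/2}\hat H^tA_{t+1}\big)\quad\text{if }t<L .
\]
The columns of $\hat H^t$ lie in $\mc Q_t$, and the columns of $k_t^{-1/2}A_{t+1}$ have $\ell_1$ norm at most $1$. Hence $\hat Z^{t+1}\in\mc P_{t+1}^{k_{t+1}}$, and the construction continues.

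Since $\Phi_t$ is $1$-Lipschitz, \eqref{eq:cell} gives
\[
\av{H^t-\hat H^t}\le\av{Z^t-\hat Z^t}+2\delta .
\]
The entries of $Z^{t+1}$ lie in $[-1,1]$, so clipping cannot increase the error. By Cauchy--Schwarz, $|Z^{t+1}_{ij}-\hat Z^{t+1}_{ij}|\le\av{H^t_i-\hat H^t_i}$ for all $i,j$. Thus $\av{Z^{t+1}-\hat Z^{t+1}}\le\av{H^t-\hat H^t}$, and by induction
\begin{equation}
\label{eq:error}
\av{H^L-\hat H^L}\le2L\delta=2\varepsilon .
\end{equation}

\emph{The comparison.} For an $N\times k$ matrix $H$, let $D(H)\in\RR^n$ have the entries $D(H_{2i-1},H_{2i})$. The element of $\mc F$ given by our network is $D(H^L)$. By \eqref{eq:error}, $\av{D(H^L)-D(\hat H^L)}\le4\varepsilon$.

At each leaf, group the coordinates in pairs and regard $\frac13\mc Q_L$ as a subset of $([-1,1]^2)^n$. Lemmas \ref{lem:cover} and \ref{lem:width} partition $\mc Q_L^k$ into at most $\exp(CL^2\varepsilon^{-4}\log(1/\varepsilon))$ cells. Since $D$ is $\sqrt2$-Lipschitz for $W$, any two members $H,H'$ of a cell satisfy $\av{D(H)-D(H')}\le3\sqrt2\,\varepsilon$.

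Classify networks by their leaf and by the cell of $\hat H^L$. This writes $\mc F$ as a union of at most
\begin{equation}
\label{eq:entropy}
\exp\big(C(L^7+L^2\log(1/\varepsilon))\,\varepsilon^{-4}\big)
\end{equation}
sets of diameter at most $13\varepsilon$.

\emph{Chaining.} Put $V=L^7+L^2\log n$. The set $\mc F$ has diameter at most $4$, so we may assume that $V\le n$. Let $J^*$ be the largest integer with $2^{J^*}\le(n/V)^{1/4}$. By \eqref{eq:entropy}, we may apply (F4) with $d_J=13\cdot2^{-J}$, and with $E_J=CV16^J$ for $1\le J\le J^*$. This gives
\[
\Rad\le C2^{-J^*}+C\sqrt{V/n}\;2^{J^*}\le C(V/n)^{1/4}.
\]

If $D$ depends only on $z-z'$, it is a function of $z-z'$ that is $1$-Lipschitz for $W$. At each leaf we then apply Lemma \ref{lem:cover} with $m=1$ to the set $\{((v_{2i-1}-v_{2i})/6)_{i\le n}:v\in\mc Q_L\}$, whose width is at most $w(\mc Q_L)$ by (F1). The logarithm disappears from \eqref{eq:entropy}, and we may take $V=L^7$.
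\end{proof}

\section{Proof of Theorem \ref{thm:convex}}
\label{app:convex}

\begin{proof}[Proof of Lemma \ref{lem:sketch}]
For $h\in\mc H$ and $1\le q\le J$, fix an element $P_q(h)$ of the $q$-th cover within $2^{-q}$ of $h$. Define, coordinatewise, $h^0=-1$ and $h^q=\max\{h^{q-1},P_q(h)-2^{-q}\}$. Then $h^q$ increases with $q$, and
\begin{equation}
\label{eq:bracket}
h^q\le h\le h^q+2^{1-q}\qquad(0\le q\le J).
\end{equation}
The pair $(h^{q-1},h^q)$ is determined by $P_1(h),\dots,P_q(h)$, so it takes at most $\exp(2K4^q)$ values.

For $i\le n$ and $\tau$ in the grid $\eta^2\ZZ\cap[-1,1]$, put
\[
X_{q,i,\tau}(h)=2^{q-2}\big[(h_i^q-\tau)_+-(h_i^{q-1}-\tau)_+\big].
\]
By \eqref{eq:bracket}, this lies in $[0,1]$ and vanishes unless $h_i>\tau$.

Write $\EE_U$ for the average over the columns $h$ of $U$. For each $q$, sample $l_q=4^{J-q}$ columns independently and uniformly, and let $\hat\EE_q$ be the sample average. For a variable in $[0,1]$ with mean $p$ and sample mean $\hat p$, Bernstein's inequality gives $|\hat p-p|\le\sqrt{2p\lambda/l_q}+\lambda/l_q$ with probability at least $1-2e^{-\lambda}$. This implies $|\sqrt{\hat p}-\sqrt p|\le3\sqrt{\lambda/l_q}$. There are at most $9n^2$ pairs $(i,\tau)$. So for each $U$ and $q$ we can fix a sample such that
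\begin{equation}
\label{eq:sample}
\Big|\sqrt{\hat\EE_qX_{q,i,\tau}}-\sqrt{\EE_UX_{q,i,\tau}}\Big|\le C2^q\eta\sqrt{\log n}\qquad\text{for all }i,\tau .
\end{equation}
The cell of $U$ is the record, for all $q$, of the pairs $(h^{q-1},h^q)$ of its sampled columns. This record determines every $\hat\EE_qX_{q,i,\tau}$. The number of records is at most $\exp(\sum_q2K4^ql_q)=\exp(2KJ/\eta^2)$.

Let $U,U'$ lie in the same cell, fix $i$ and $j$, and put $s=j/k$. If $s\le\eta^2$, the claim follows from $|S_j|\le s$. Assume that $s>\eta^2$. We use the identity
\begin{equation}
\label{eq:top}
S_j(U_i)=\min_{\tau\in\RR}\big[s\tau+\EE_U(h_i-\tau)_+\big],
\end{equation}
in which the minimum is attained at the $j$-th largest entry of $U_i$. Round that entry up to a grid point $\tau$. Then at most $j$ entries of $U_i$ exceed $\tau$, and
\[
s\tau+\EE_U(h_i-\tau)_+\le S_j(U_i)+s\eta^2 .
\]

Let $Q$ be the least integer with $2^{-Q}\le\eta/\sqrt s$. Then $1\le Q\le J$ and $2^Q\eta\le2\sqrt s$. For $q\le Q$ we have $\EE_UX_{q,i,\tau}\le s$. Applying \eqref{eq:sample} to both $U$ and $U'$ and squaring, we get
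\[
2^{2-q}\big(\EE_{U'}X_{q,i,\tau}-\EE_UX_{q,i,\tau}\big)\le C(\log n)\big(\eta\sqrt s+2^q\eta^2\big)\le C(\log n)\,\eta\sqrt s .
\]
The sum over $q\le Q$ telescopes, and $(h_i^0-\tau)_+=0$. Hence
\[
\EE_{U'}(h_i^Q-\tau)_+\le\EE_U(h_i^Q-\tau)_++C(\log n)^2\eta\sqrt s .
\]
Now use \eqref{eq:top} for $U'$ at the threshold $\tau+2^{1-Q}$, together with \eqref{eq:bracket}:
\begin{align*}
S_j(U_i')&\le s\tau+2^{1-Q}s+\EE_{U'}(h_i^Q-\tau)_+\\
&\le s\tau+\EE_U(h_i-\tau)_++C(\log n)^2\eta\sqrt s
\ \le\ S_j(U_i)+C(\log n)^2\eta\sqrt s .
\end{align*}
Exchanging $U$ and $U'$ gives the reverse inequality.
\end{proof}

\begin{lem}
\label{lem:convex}
Let $\Psi$ be as in Theorem \ref{thm:convex}(a), and let $0<\eta\le1$. Suppose that
\[
|S_j(\pm z)-S_j(\pm z')|\le\Gamma\min\big\{j/k,\eta\sqrt{j/k}\big\}
\]
for all $j$ and both choices of the common sign. Then $|\Psi(z)-\Psi(z')|\le C\Gamma\log(2/\eta)\,\kappa(\eta)$.
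\end{lem}

\begin{proof}
We may assume that $z$ and $z'$ are sorted in nonincreasing order. Let $v$ be a subgradient of $\Psi$ at $z$. Sorting $v$ does not decrease $\inner vz$ and does not change the value of the convex conjugate of $\Psi$. So the sorted vector is also a subgradient, and we may assume that $v$ is nonincreasing. Writing $v=v^+-v^-$,
\[
\Psi(z)-\Psi(z')\le\inner{v^+}{z-z'}+\inner{v^-}{(-z)-(-z')}.
\]
We bound the first term. The second is handled in the same way after reversing the coordinates.

The Lipschitz condition gives $\inner vy\le\nu(y)$ for all $y$. Since $\nu_j$ is nondecreasing in $j$, it follows that $v_1^++\dots+v_j^+\le\nu_j$, and so $v_j^+\le\nu_j/j$. Summation by parts, with $v^+_{k+1}=0$, gives
\[
\inner{v^+}{z-z'}\le\Gamma\sum_{j=1}^k(v_j^+-v_{j+1}^+)\min\big\{j,\eta\sqrt{jk}\big\}.
\]
The terms with $j\le\eta^2k$ contribute at most $\sum_{j\le\eta^2k}v_j^+\le\kappa(\eta)$ to this sum. For an integer $r>\eta^2k$, the terms with $r\le j<2r$ contribute at most
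\[
v_r^+\eta\sqrt{2rk}\le\sqrt2\,\nu_r\,\eta\sqrt{k/r}\le\sqrt2\,\kappa(\eta).
\]
At most $1+2\log_2(1/\eta)$ such ranges are needed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
(a) Define $\mc Q_L$ as in Section \ref{app:main}, with $\varphi_{t,i}=\phi_t$. Here $\mc Q_L\subset[-1,1]^N$, since $\phi_L(0)=0$. Let
\[
\mc H=\{((v_{2i-1}-v_{2i})/2)_{i\le n}:v\in\mc Q_L\}.
\]
Every element of $\mc F$ has the form $(\Psi(2U_i))_{i\le n}$ with $U\in\mc H^k$. The function $\Psi(2z)/2$ satisfies the same hypotheses as $\Psi$.

By Lemma \ref{lem:width} and (F1), the restriction of $\mc H$ to a set $I$ of coordinates has width at most $CL\sqrt{|I|}$. If $I$ is shattered with margin $r$, that width is at least $cr|I|$. So the fat shattering dimension satisfies $\mathrm{fat}_r(\mc H)\le CL^2/r^2$. For $r\le1$, a subset of $[-1,1]^n$ has an $r$-cover in $\ell_\infty$ of size at most $\exp(C(1+\mathrm{fat}_{r/4})\log^2(2n/r))$ \cite[Theorem 12.8]{AB}. Hence Lemma \ref{lem:sketch} applies to $\mc H$ and to $-\mc H$, with $K=CL^2(\log n)^2$.

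Let $J^*$ be the least integer with $2^{-J^*}\le n^{-1/2}$. For $J\le J^*$, take the common refinement of the two partitions and apply Lemma \ref{lem:convex}. The hypothesis of (F4) holds with
\[
E_J=4KJ4^J,\qquad d_J=C(\log n)^3\kappa(2^{-J}).
\]
The function $\kappa(\eta)$ is nondecreasing and $\kappa(\eta)/\eta$ is nonincreasing. Thus $\kappa(2^{-J^*})\le\kappa(n^{-1/2})$, and $2^{J-1}\kappa(2^{1-J})\le\sqrt n\,\kappa(n^{-1/2})$ for $1\le J\le J^*$. Substituting in (F4) proves (a).

(b) Fix $j\le k$, and use the pairs $(e_i,0)$ for $i\le n$. Put $r=\min\{\lfloor k/j\rfloor,n\}$, and split the indices $i$ into $r$ groups of size at most $2n/r$. Given signs $\sigma$, assign to each group $j$ columns equal to $\sqrt{r/(2n)}\sum e_i$, where the sum is over the members of the group with $\sigma_i=1$. Set the remaining columns to zero. All columns have norm at most $1$. The $i$-th distance is $0$ if $\sigma_i=-1$. Otherwise it is
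\[
\nu_j\sqrt{r/(2n)}\ge\tfrac12\nu_j\min\big\{1,\sqrt{k/(jn)}\big\}.
\]
Average over $\sigma$ and maximize over $j$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

\begin{proof}[Proof of (a)]
We use inputs and columns of norm at most $\sqrt3$. Dividing both by $\sqrt3$ and replacing $D$ by $D(3z,3z')/3$ gives the stated normalization.

Let $r=\lceil2n^{1/4}\rceil$, $k=r^2$ and $q=\lceil k/16\rceil$, so that $kq\ge n$. By the Gilbert--Varshamov bound there is a code $E:\{0,1\}^q\to\{0,1\}^k$ in which the codewords of distinct messages differ in at least $k/4$ places. Let $\mathbf 1_s$ be the message with a single $1$, in place $s$.

Take orthonormal vectors $e,e',u_1,\dots,u_k,v_1,\dots,v_q$. For $p\le k$ and $s\le q$, consider the pair
\[
x_{ps}=e+u_p+v_s,\qquad x'=e'.
\]
Let $Y\in\{0,1\}^{k\times q}$ be arbitrary, with rows $Y_p$. Index the neurons by $j=(j_1,j_2)\in\{1,\dots,r\}^2$, and set
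\[
A_{\cdot j}=\frac{j_1}re-\frac{j_2}re'+\frac1{4r}\sum_{p}E(Y_p)_j\,u_p+\frac1{2r}\sum_sE(\mathbf 1_s)_j\,v_s .
\]
Then $\norm{A_{\cdot j}}_2^2\le2+\frac1{16}+\frac14<3$. The embedded pair $(A^\top x_{ps},A^\top x')$ is the planar tuple $U(Y_p,s)$, where
\[
U(\omega,s)_j=\Big(\frac{4j_1+E(\omega)_j+2E(\mathbf 1_s)_j}{4r},\ -\frac{j_2}r\Big).
\]

All these points lie in the lattice $\frac1{4r}\ZZ^2$, and each point determines $j$, $E(\omega)_j$ and $E(\mathbf 1_s)_j$. So if $(\omega,s)\ne(\omega',s')$, at least $k/4$ points of $U(\omega,s)$ are at distance at least $1/(4r)$ from all points of $U(\omega',s')$. Hence $W(U(\omega,s),U(\omega',s'))\ge1/(8r)$. Exchanging the two coordinates of the plane sends a tuple to the opposite quadrant of the lattice. Its distance from every $U(\omega,s)$ is then at least $1/(4r)$.

Let $\mc Z$ consist of the tuples $U(\omega,s)$ with $\omega_s=0$, together with their exchanged copies. Define
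\[
G(z,z')=\min\Big\{\frac1{8r},\ \min_{U\in\mc Z}W((z,z'),U)\Big\},\qquad
D(z,z')=\min\Big\{\av{z-z'},\ \frac12+G(z,z')\Big\}.
\]
These functions do not depend on $Y$. They are permutation invariant and symmetric in their two arguments, and $G$ is $1$-Lipschitz in each argument.

To check that $D(z,z'')\le D(z,z')+D(z',z'')$, consider which branch of the minimum gives each term on the right. If both are Euclidean, use the Euclidean triangle inequality. If exactly one is, use the Lipschitz property of $G$. If neither is, the right side is at least $1$, while $D\le1$. So $D$ is a metric.

On our pairs, $\av{z-z'}$ is at least the mean of $(j_1+j_2)/r$, which exceeds $1$. Therefore
\[
D(A^\top x_{ps},A^\top x')=\frac12+\frac{Y_{ps}}{8r}.
\]
Since $Y$ is arbitrary, any $n$ of these pairs give the required cube.
\end{proof}

\begin{proof}[Proof of (b)]
Let $q=\lceil\sqrt{\log n/\log\log n}\,\rceil$, $M=\lceil n^{1/q}\rceil$ and $\Omega=\{0,\dots,M-1\}^q$. Then $n\le|\Omega|\le2^qn$. Put $V=qM^2$ and $\delta=1/(V\sqrt{|\Omega|})$. For $\xi\in\Omega$ and an integer $0\le s<V$, let $\chi_{\xi,s}$ be the indicator of $\{u\in\Omega:\inner\xi u=s\}$, with the inner product taken over the integers.

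\emph{Every labeling is a weak majority.} Let $\sigma:\Omega\to\{-1,1\}$. Its Fourier coefficients modulo $M$ satisfy $\sum_\xi|\hat\sigma(\xi)|\le\sqrt{|\Omega|}$, by Parseval and Cauchy--Schwarz. Moreover,
\[
\sigma=\sum_{\xi\in\Omega}\ \sum_{0\le s<V}\mathrm{Re}\big(\hat\sigma(\xi)e^{2\pi\mathrm is/M}\big)\,\chi_{\xi,s}.
\]
Thus $\delta\sigma$ lies in the convex hull of the functions $\pm\chi_{\xi,s}$. Round the convex weights to multiples of $1/k$. For a large enough $k$, independent of $\sigma$, we obtain an average $v$ of $k$ such functions with $\norm{v-\delta\sigma}_\infty\le\delta/2$.

\emph{The voters are linear neurons with a gap.} Let $T=2\lceil\log_2V\rceil$, and let $\mc S$ be the set of the first $T$ primes, each of which is at most $T^2$. Take orthonormal vectors $e_{p,y}$ for $p\in\mc S$ and $y\in(\ZZ/p\ZZ)^q$. Set $\gamma=T^{-q}$ and
\[
x_u=\frac1{\sqrt T}\sum_{p\in\mc S}e_{p,\,u\bmod p},\qquad
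a_{\xi,s}=\frac\gamma{\sqrt T}\sum_{p\in\mc S}\ \sum_{y:\ \inner\xi y\equiv s\ (\mathrm{mod}\ p)}e_{p,y}.
\]
Both vectors have norm at most $1$. Their inner product is $\gamma$ times the fraction of the primes in $\mc S$ that divide $\inner\xi u-s$. A nonzero integer of absolute value less than $V$ has at most $\log_2V$ prime factors. So $\inner{a_{\xi,s}}{x_u}$ equals $\gamma$ if $\chi_{\xi,s}(u)=1$, and lies in $[0,\gamma/2]$ otherwise.

\emph{The layer.} Call $z\in\RR^k$ a ballot if all its coordinates lie in $\{-\gamma\}\cup[-\gamma/2,\gamma/2]\cup\{\gamma\}$. Count these three types as the votes $-1$, $0$ and $1$. Let $\Psi(z)$ be the $\av{\cdot}$-distance from $z$ to the set of ballots whose mean vote is at most $0$. That set is permutation invariant and contains $0$. Hence $\Phi(z)=\Psi(z)(1,\dots,1)$ is a symmetric layer.

Given $\sigma$, let the columns of $A$ be the vectors $\pm a_{\xi,s}$ that correspond to the $k$ terms of $v$. Then $z=A^\top x_u$ is a ballot with mean vote $v(u)$, and the distance assigned to the pair $(x_u,0)$ is $\Psi(z)$. If $\sigma(u)=-1$, this distance is $0$. If $\sigma(u)=1$, then $v(u)\ge\delta/2$. To make the mean vote nonpositive, at least $\delta k/4$ coordinates must change type, and each must move by at least $\gamma/2$. So $\Psi(z)\ge\gamma\sqrt\delta/4$.

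On any $n$ of these pairs we therefore have
\[
\Rad\ge\frac{\gamma\sqrt\delta}8\ge\frac{n^{-1/4}}{8\cdot2^{q/4}\,T^q\sqrt V}.
\]
The logarithm of the denominator is $O(\sqrt{\log n\,\log\log n})$.
\end{proof}

\section{Proof of Proposition \ref{prop:needed}}
\label{app:needed}

\begin{proof}
(a) For some $r\le C\log n$ there are unit vectors $x_1,\dots,x_n\in\RR^r$ with nonnegative entries and pairwise inner products at most $\frac12$. For example, take the normalized one-hot encodings of random words over four letters, and use Hoeffding's inequality.

Let $k\ge r2^n$ be a power of $2$, and identify the coordinates with the group $(\ZZ/2\ZZ)^{\log_2k}$. Choose distinct characters $\chi_{y,s}\in\{-1,1\}^k$ for $y\in\{0,1\}^n$ and $s\le r$. They are orthonormal for the inner product $\frac1k\inner\cdot\cdot$. Define
\[
A_y^\top x=\frac1{\sqrt r}\sum_{s\le r}x_s\chi_{y,s},\qquad
\Psi(z)=\max\Big\{\frac{\av z}2,\ \max_{y,i:\ y_i=1}\ \sum_{s\le r}(x_i)_s\frac{|\inner z{\chi_{y,s}}|}k\Big\}.
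\]
The columns of $A_y$ have norm $1$. The function $\Psi$ is a norm, and $\Psi(z)\le\av z$ by Bessel's inequality. A translation of the group changes only the signs of the characters, so $\Psi$ is invariant under this transitive action. Finally, $\Psi(A_y^\top x_i)=(1+y_i)/(2\sqrt r)$. The pairs $(x_i,0)$ give $\Rad\ge1/(4\sqrt r)$.

(b) Keep the objects from (a), and put $k'=\sum_{j=1}^k16^j$. For $z\in[-1,1]^k$, let $G(z)\in\RR^{k'}$ consist of $k$ blocks, where block $j$ has $16^j$ entries equal to $4^{-j}\sqrt{k'/k}\,(2+z_j)$. The vector $G(z)$ is nonincreasing. Since the monotone matching is optimal on the line,
\[
W(G(z),G(z'))=\av{G(z)-G(z')}=\av{z-z'} .
\]
The function
\[
\Psi'(u)=\inf_{z\in[-1,1]^k}\big[\Psi(z)+W(u,G(z))\big]
\]
is therefore permutation invariant and $1$-Lipschitz, and satisfies $\Psi'(G(z))=\Psi(z)$.

The vector $G(A_y^\top x)$ is a linear function of $(x,1)$, given by a matrix whose mean squared column norm is $5$. So the pairs $((x_i,1),0)$ have the same distances as in (a). Rescaling the inputs by $1/\sqrt2$ and the matrices by $1/\sqrt5$, and $\Psi'$ accordingly, changes only the constant.
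\end{proof}

\end{document}
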